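\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Reputation-based Resilient Consensus at the Spectral Rate on Strong Expanders under Broadcast Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study synchronous consensus when attacked agents broadcast arbitrary values and form at most a fraction $\alpha<1/2$ of the network and of each regular agent's neighborhood. Let $\gamma=1-2\alpha$, and let $\lambda$ be the spectral contraction factor of linear averaging without attacks. We give a reputation-weighted update that multiplies the disagreement of scalar states by at most $8\lambda\gamma^{-3/2}$ per step. For vector states, the factor is $\mathcal O(\lambda\gamma^{-3/2}\sqrt{\ln(3/\gamma)})$, independently of the dimension. Whenever the factor is below one, we show that: (i) the regular agents reach consensus exponentially fast; (ii) no regular agent is identified as attacked; (iii) every permanent neighbor that does not converge to the consensus is identified. For rational $\alpha\in[0.45,0.5)$ and switching networks, the scalar factor is optimal up to an absolute constant among anonymous memoryless rules that preserve agreement. The results correct the convergence theorem of Ramos, Silvestre and Silvestre, whose stated rate we show to be unattainable, and remove its restriction to convergent attacks.
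\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed estimation, coordination and learning all require agents to agree on a value through local exchanges. Without attacks, the speed of this process is well understood: linear averaging reduces disagreement by a spectral factor $\lambda$ per step, and $\lambda$ is small on a good expander. A single attacked agent, however, can steer linear averaging anywhere. We ask how much of this speed survives when almost half of each neighborhood is attacked.

\textbf{Resilient consensus.}
Discarding extreme values before averaging goes back to~\cite{dolev}. In~\cite{leblanc,vtl}, such rules are shown to converge on networks that satisfy combinatorial robustness conditions. The resulting rate bounds deteriorate with the number of agents. In~\cite{vaidya}, vector states are kept in the convex hull of the regular states, at the price of a tolerated fraction that decreases with the dimension.

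The closest rate results that we know are those of~\cite{he,gaucher}. In~\cite{he}, clipping gives the factor $\lambda'+\mathcal O(\sqrt\alpha)$, where $\lambda'$ is the spectral factor of the regular subnetwork. In~\cite{gaucher}, the admissible attack weight is made nearly optimal in terms of algebraic connectivity, and the implementable rule tolerates $\alpha<1/5$ on complete networks. Both guarantees have a floor of order $\sqrt\alpha$, however good the network is. They allow an attacker to send different values to different neighbors, and such an attacker cannot be tolerated beyond $\alpha=1/3$ even on complete networks.

\textbf{Classes of consensus problems.}
We consider discrete time, synchronous updates, and directed networks that may change at every step. As in~\cite{repc}, an attacked agent sends the same value to everyone who hears it. This broadcast assumption is what lets us remove both the floor and the barrier at $1/3$. We do not treat asynchronous updates.

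\textbf{Reputation systems.}
In~\cite{repc}, Ramos, Silvestre and Silvestre introduce \textsf{RepC}, which weighs each neighbor by its agreement with the other neighbors. They assume convergent attacks, regular local majorities and a connected regular subnetwork. They state consensus at rate $3/(N+1)$, where $N$ is the smallest neighborhood size, and the absence of false positives. They leave false negatives as a question. Section~\ref{sub:repc} shows that their rate and agreement claims cannot both hold, so an improvement must also correct the statement.

In~\cite{arepc}, a vector version that needs no fault bound is shown to reach a neighborhood of consensus under bounded attacks. Identification is proved there under the hypotheses that consensus is reached and that the attackers stay away from it. Other detection methods use side information~\cite{yemini} or two-hop messages~\cite{yuan}. Our agents exchange only their states.

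\textbf{Main contributions:}
(i) for every fixed $\alpha<1/2$, we obtain a contraction factor proportional to $\lambda$, against arbitrary broadcast attacks and independently of the network size and the dimension;
(ii) when this factor is below one, we prove consensus and determine exactly which neighbors are identified (Theorem~\ref{thm:main});
(iii) for rational $\alpha\in[0.45,0.5)$ and switching networks, we show that the order $\lambda(1-2\alpha)^{-3/2}$ of the scalar factor is optimal among anonymous memoryless rules that preserve agreement (Theorem~\ref{thm:lower});
(iv) we show that, on large networks of degree $N$, the best possible dependence on the degree is $N^{-1/2}$ (Section~\ref{sub:degree}).

Several ingredients are borrowed. That most neighborhoods of an expander resemble the whole network is the mixing principle of~\cite{alonchung}, used for majority dynamics in~\cite{mnt}. Our scalar rule is a trimmed mean, and what is new there is the trimming margin and the rate analysis. Our vector rule is a smooth version of selecting points that are close to a majority of the others (see~\cite{hsu}), analyzed through the kernel mean embedding (see~\cite{gretton}). The lower bounds use a chain of executions, as in~\cite{dolev}, and a Cram\'er--Rao argument.

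\subsection{Preliminaries and Terminology}

The agents are $\cV=\{1,\dots,n\}$, and their states lie in $\mathbb R^d$ with the Euclidean norm $|\cdot|$. A \emph{network} is a row-stochastic matrix $W$, and the \emph{neighbors} of $i$ are $\cN_i=\{j:W_{ij}>0\}$. The network has \emph{equal weights} if $i\in\cN_i$ and $W_{ij}=1/|\cN_i|$ for all $i$ and all $j\in\cN_i$. We write $W_i$ for the $i$th row, $p(S)=\sum_{j\in S}p_j$, and $t_+=\max\{t,0\}$.

Fix a probability vector $\pi$ with positive entries. For $v=(v_j)_{j\in\cV}$ with entries in a Hilbert space, let
\[
\|v\|_S^2=\sum_{j\in S}\pi_j|v_j|^2,\qquad \|v\|=\|v\|_{\cV}.
\]
Let $D=W-\one\pi^{\top}$, so that $(Dv)_i$ is the local average of $v$ at $i$ minus its global average. Let $\lambda(W)$ be the operator norm of $D$ on real vectors with the norm $\|\cdot\|$. For an undirected network with equal weights and $\pi_i\propto|\cN_i|$, it is the second largest eigenvalue modulus of $W$.

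The matrix $D$ annihilates constants and acts on each coordinate separately. Hence, for Hilbert-valued $v$ and any constant $z$,
\begin{equation}\label{eq:mix}
\|Dv\|\le\lambda(W)\,\|v-z\|.
\end{equation}
In particular, $\|Dv\|\le\lambda(W)/2$ if the entries of $v$ lie in $[0,1]$.

\section{Reputation-Based Consensus}

Let $W^{(k)}$ be the network at time $k$, let $\cA$ be the set of attacked agents, and let $\cR=\cV\setminus\cA$ be the set of regular agents. Fix $\alpha\in[0,1/2)$ and put
\[
\gamma=1-2\alpha,\qquad \Lambda=\sqrt{\ln(3/\gamma)}>1 .
\]
We assume the following for every $k$.
\begin{itemize}
\item[(A1)] $W^{(k)}_i(\cA)\le\alpha$ for every $i\in\cR$, and $\pi(\cA)\le\alpha$.
\item[(A2)] $\lambda(W^{(k)})\le\lambda$.
\end{itemize}
The first part of (A1) is the local majority assumption of~\cite{repc}. The second part adds little: applying~\eqref{eq:mix} to the indicator of $\cA$, with $z=\pi(\cA)$, shows that the other assumptions already give $\pi(\cA)\le\alpha+\lambda$.

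The \emph{regular mean} and the \emph{disagreement} are
\[
\bar x^{(k)}=\frac1{\pi(\cR)}\sum_{i\in\cR}\pi_ix_i^{(k)},\qquad
\sigma_k=\|x^{(k)}-\bar x^{(k)}\|_{\cR}=\min_{y\in\mathbb R^d}\|x^{(k)}-y\|_{\cR}.
\]

\subsection{Attacker model}

At each time $k\ge0$, each $a\in\cA$ broadcasts one value $x_a^{(k)}\in\mathbb R^d$. These values may be unbounded, need not converge, and may be chosen jointly with full knowledge of the system. The networks may also be chosen adversarially, subject to (A1) and (A2). The assumption of~\cite{repc} that the first update is not attacked is used only in Section~\ref{sub:error}.

\subsection{Reputation-based consensus at the spectral rate}

Each regular agent $i$ computes reputations $c_{ij}^{(k)}\in[0,1]$ from the values it has just received, and sets
\begin{equation}\label{eq:update}
x_i^{(k+1)}=\frac{\sum_jW^{(k)}_{ij}c_{ij}^{(k)}x_j^{(k)}}{\sum_jW^{(k)}_{ij}c_{ij}^{(k)}}.
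\end{equation}
A regular neighbor may get $c_{ij}^{(k)}=0$ at any given step, so identification uses a separate \emph{accumulated reputation}. Fix $\varepsilon\in(0,1]$, set $r_{ij}^{(0)}=1$, and let
\begin{equation}\label{eq:record}
r_{ij}^{(k+1)}=\begin{cases}
r_{ij}^{(k)}\exp\bigl(-\varepsilon^{-k}|x_j^{(k)}-x_i^{(k)}|\bigr),&j\in\cN_i^{(k)},\\
r_{ij}^{(k)},&\text{otherwise.}
\end{cases}
\end{equation}
This sequence is nonincreasing and does not enter~\eqref{eq:update}. We say that $i$ \emph{identifies} $j$ if its limit is zero.

We give two rules for $c_{ij}^{(k)}$. Each needs only $\alpha$ and the agent's own weights. Their analysis rests on one observation. Since attacks are broadcast, we may imagine an observer who hears every agent, attacked or not, with weights $\pi$. The attacker can move the observer's output, but it then moves the outputs of most regular agents by nearly the same amount, which creates little disagreement.

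In the lemmas we drop the time index and write $x^+$ for the next state.

\subsubsection{Scalar states: the rank rule}

Let $d=1$ and $\beta=\alpha+\gamma/4$. Agent $i$ sorts its neighbors by increasing value, breaking ties arbitrarily. In this order, it divides $[0,1]$ into consecutive intervals $I_j$ of lengths $W_{ij}$. It then sets
\[
c_{ij}=\frac{\operatorname{length}(I_j\cap[\beta,1-\beta])}{W_{ij}} .
\]
The denominator in~\eqref{eq:update} is $1-2\beta=\gamma/2$.

\begin{lemma}\label{lem:valid}
Use the rank rule with any $\beta\in[\alpha,1/2)$. If $i\in\cR$ and $c_{ij}>0$, then each of the sets $\{l\in\cR:x_l\ge x_j\}$ and $\{l\in\cR:x_l\le x_j\}$ has $W_i$-weight greater than $\beta-\alpha$. In particular, $x_j$ and $x_i^+$ lie in the interval spanned by the regular states.
\end{lemma}

\begin{proof}
The interval $I_j$ starts before $1-\beta$, so $j$ and its successors have weight greater than $\beta$. It ends after $\beta$, so the same holds for $j$ and its predecessors. In each case, attacked agents account for weight at most $\alpha$.
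\end{proof}

\begin{lemma}\label{lem:rank}
Under the rank rule, there is $y\in\mathbb R$ such that
\[
|y-\bar x|\le2\gamma^{-1/2}\sigma,\qquad \|x^+-y\|_{\cR}\le8\lambda\gamma^{-3/2}\sigma .
\]
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$. If $\sigma=0$, Lemma~\ref{lem:valid} gives the claim with $y=0$. Otherwise, let $L=2\sigma/\sqrt\gamma$. Let $T_i$ be the result of~\eqref{eq:update} when the reputations are kept but every value, including the attacked ones, is clipped to $[-L,L]$.

First, we compare $T_i$ with the observer. Let $h^t$ be the indicator of $\{j\in\cV:x_j>t\}$, and let $\psi(u)=\min\{1,2(u-\beta)_+/\gamma\}$. The neighbors with $x_j>t$ occupy a final segment of $[0,1]$ of length $(Wh^t)_i$, so their normalized weight in~\eqref{eq:update} is $\psi((Wh^t)_i)$. Hence
\[
T_i=-L+\int_{-L}^L\psi\bigl((Wh^t)_i\bigr)\,dt .
\]
Define $y=-L+\int_{-L}^L\psi(\pi^\top h^t)\,dt$, which lies in $[-L,L]$. Since $\psi$ is $(2/\gamma)$-Lipschitz, Minkowski's inequality and~\eqref{eq:mix} give
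\begin{equation}\label{eq:bulk}
\|T-y\|_{\cR}\le\frac2\gamma\int_{-L}^L\|Dh^t\|\,dt\le\frac{2L\lambda}{\gamma}=\frac{4\lambda\sigma}{\gamma^{3/2}} .
\end{equation}

Next, we bound the effect of clipping. Put $v_j=(|x_j|-L/2)_+$ on $\cR$ and $v_j=0$ on $\cA$. Then $\|v\|\le\sigma$. Also $v_j\le x_j^2/(2L)$, so $\pi^\top v\le\sigma^2/(2L)=\gamma L/8$.

Suppose that $c_{ij}>0$ and $|x_j|>L$. By Lemma~\ref{lem:valid}, the regular agents $l$ with $|x_l|\ge|x_j|$ have $W_i$-weight at least $\gamma/4$. Thus
\[
(Dv)_i\ge\frac\gamma4\Bigl(|x_j|-\frac L2\Bigr)-\frac{\gamma L}8=\frac\gamma4\,(|x_j|-L).
\]
So clipping changes each value used by $i$ by at most $4|(Dv)_i|/\gamma$. By~\eqref{eq:mix}, $\|x^+-T\|_{\cR}\le4\lambda\sigma/\gamma$. Adding~\eqref{eq:bulk} and using $\gamma\le1$ proves the lemma.
\end{proof}

\subsubsection{Vector states: coordinatewise ranks and the kernel rule}

The rank rule may be applied to each coordinate separately. Squaring the inequalities of Lemma~\ref{lem:rank} and summing over the coordinates shows that they hold in $\mathbb R^d$ with the same constants. A neighbor then has $d$ different reputations, however, and the result depends on the coordinate system. The next rule assigns one reputation to each neighbor, as~\eqref{eq:update} requires, and uses only distances.

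For $s>0$ let $K_s(y,z)=\exp(-|y-z|^2/s^2)$, and let $K_0(y,z)$ be the indicator of $y=z$. Each $K_s$ is positive semidefinite with unit diagonal. Hence there are unit vectors $\phi_j^s$ with $K_s(x_j,x_l)=\langle\phi^s_j,\phi^s_l\rangle$. For a probability vector $p$ and $j\in\cV$, define
\[
c_p(j,s)=\Bigl(2\sum_lp_lK_s(x_j,x_l)-1\Bigr)_+,\qquad M_p(s)=\sum_jp_j\,c_p(j,s).
\]
Thus $j$ earns reputation only when its average similarity to the agents exceeds one half. Both functions are continuous and nondecreasing in $s\ge0$, and tend to $1$ as $s\to\infty$.

In the \emph{kernel rule}, agent $i$ takes the smallest $s\ge0$ with $M_{W_i}(s)\ge\gamma/4$ and sets $c_{ij}=c_{W_i}(j,s)$.

For the analysis, translate so that $\bar x=0$. Call $\ell>0$ \emph{admissible for $p$} if
\[
\sum_{j\in\cR}p_j\min\{1,|x_j|^2/\ell^2\}\le\gamma/8 .
\]

\begin{lemma}\label{lem:scale}
Let $p(\cA)\le\alpha$, and let $\ell$ be admissible for $p$. Then $M_p(\ell)\ge\gamma/4$. Moreover, $c_p(j,s)=0$ whenever $s\le\ell$ and $|x_j|>2\Lambda\ell$.
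\end{lemma}

\begin{proof}
Let $q=p(\cR)\ge(1+\gamma)/2$. Adjoin the origin to the points $x_j$, and let $\phi$ be its unit vector for the kernel $K_\ell$. Since $e^{-u}\ge1-\min\{1,u\}$ for $u\ge0$,
\[
\Bigl|\sum_{j\in\cR}p_j\phi^\ell_j\Bigr|\ge\sum_{j\in\cR}p_j\langle\phi_j^\ell,\phi\rangle=\sum_{j\in\cR}p_jK_\ell(x_j,0)\ge q-\gamma/8 .
\]
Keeping only regular indices in $M_p$, we obtain
\[
M_p(\ell)\ge2(q-\gamma/8)^2-q\ge q\,(2q-1-\gamma/2)\ge\gamma/4 .
\]

Now let $s\le\ell$ and $|x_j|>2\Lambda\ell\ge(1+\Lambda)\ell$. The regular agents with $|x_l|>\ell$ have weight at most $\gamma/8$. Every other regular agent has $K_s(x_j,x_l)\le e^{-\Lambda^2}=\gamma/3$. Hence
\[
\sum_lp_lK_s(x_j,x_l)\le\alpha+\gamma/8+\gamma/3<1/2. \qedhere
\]
\end{proof}

Different agents may choose very different scales. The next proof does not need the scales to be close: all reputations move in the same direction with $s$, and their weighted sum is prescribed.

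\begin{lemma}\label{lem:kernel}
Under the kernel rule, there is $y\in\mathbb R^d$ such that
\[
|y-\bar x|\le8\Lambda\gamma^{-1/2}\sigma,\qquad\|x^+-y\|_{\cR}\le240\,\Lambda\lambda\gamma^{-3/2}\sigma .
\]
Moreover, if $i\in\cR$ and $c_{ij}>0$, then $|x_j-\bar x|\le C_0\sigma$, where $C_0$ depends only on $\gamma$, $\lambda$ and $\pi$.
\end{lemma}

\begin{proof}
Let $\bar x=0$. If $\sigma=0$, then $M_{W_i}(0)\ge(1-\alpha)\gamma>\gamma/4$ for every $i\in\cR$. So $i$ chooses $s=0$, only the value $0$ gets a positive reputation, and $y=0$ works. Assume now that $\sigma>0$.

\emph{Normalization.} For $s\in[-1,0)$ put $c_p(j,s)=(1+s)c_p(j,0)$, and extend $M_p$ accordingly. Let $s_p$ be the smallest $s\ge-1$ with $M_p(s)=\gamma/4$, and let
\[
Y(p)=\frac4\gamma\sum_jp_j\,c_p(j,s_p)\,x_j .
\]
A common factor in the reputations does not change~\eqref{eq:update}, so $x_i^+=Y(W_i)$. If $p(\cA)\le\alpha$ and $\ell$ is admissible for $p$, Lemma~\ref{lem:scale} gives $s_p\le\ell$ and $|Y(p)|\le2\Lambda\ell$.

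\emph{Admissible scales.} Let $L=4\sigma/\sqrt\gamma$. Put $v_j=|x_j|\min\{1,|x_j|/L\}$ on $\cR$ and $v_j=0$ on $\cA$, and let $\xi=Dv$. Then
\[
\pi^\top v\le\sigma^2/L=\gamma L/16,\qquad\|\xi\|\le\lambda\sigma .
\]
For $\ell\ge L$ and $j\in\cR$ we have $\min\{1,|x_j|^2/\ell^2\}\le v_j/\ell$. So such an $\ell$ is admissible for $p$ as soon as $p^\top v\le\gamma\ell/8$. Consequently, $L$ is admissible for $\pi$, and
\[
\ell_i=\max\{L,16\xi_i/\gamma\}
\]
is admissible for $W_i$.

Take $y=Y(\pi)$. Then $|y|\le2\Lambda L$, which is the first inequality. The last assertion follows from Lemma~\ref{lem:scale} and $|\xi_i|\le\lambda\sigma/\sqrt{\pi_i}$. For the second inequality, fix $i\in\cR$ and distinguish two cases.

\emph{Case $\ell_i>L$.} Here
\begin{equation}\label{eq:atyp}
|x_i^+-y|\le4\Lambda\ell_i=64\Lambda|\xi_i|/\gamma .
\end{equation}

\emph{Case $\ell_i=L$.} Write $p=W_i$, $s_*=s_\pi$ and $c^*_j=c_\pi(j,s_*)$. Let $\phi_j$ be the unit vectors at scale $\max\{s_*,0\}$, and let $g_j=c_j^*x_j$. By Lemma~\ref{lem:scale}, $|g_j|\le2\Lambda L$. The families $\phi$, $c^*$ and $g$ do not depend on $i$. Thus, by~\eqref{eq:mix}, the quantities
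\[
\eta_i=|(D\phi)_i|,\qquad\zeta_i=|(Dc^*)_i|,\qquad\omega_i=|(Dg)_i|
\]
satisfy $\|\eta\|\le\lambda$, $\|\zeta\|\le\lambda/2$ and $\|\omega\|\le2\Lambda L\lambda$. For every $j$,
\begin{equation}\label{eq:unif}
|c_p(j,s_*)-c_j^*|\le2\,|\langle\phi_j,(D\phi)_i\rangle|\le2\eta_i .
\end{equation}
The differences $c_p(j,s_p)-c_p(j,s_*)$ all have the same sign, and $M_p(s_p)=M_\pi(s_*)$. Hence
\begin{equation}\label{eq:mono}
\sum_jp_j\,|c_p(j,s_p)-c_p(j,s_*)|=|M_\pi(s_*)-M_p(s_*)|\le2\eta_i+\zeta_i .
\end{equation}
Now write
\[
\frac\gamma4\,(x_i^+-y)=\sum_jp_j\bigl(c_p(j,s_p)-c_j^*\bigr)x_j+(Dg)_i .
\]
Since $L$ is admissible for both $p$ and $\pi$, only points with $|x_j|\le2\Lambda L$ contribute to the sum. By~\eqref{eq:unif} and~\eqref{eq:mono},
\begin{equation}\label{eq:typ}
|x_i^+-y|\le\frac4\gamma\bigl(2\Lambda L(4\eta_i+\zeta_i)+\omega_i\bigr).
\end{equation}

Every regular agent satisfies~\eqref{eq:atyp} or~\eqref{eq:typ}. Therefore
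\[
\|x^+-y\|_{\cR}\le\frac{64\Lambda\lambda\sigma}\gamma+\frac{44\Lambda L\lambda}\gamma\le\frac{240\,\Lambda\lambda\sigma}{\gamma^{3/2}}. \qedhere
\]
\end{proof}

\subsubsection{Convergence and identification}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let
\[
(\rho,B)=\begin{cases}
(8\lambda\gamma^{-3/2},\ 2\gamma^{-1/2})&\text{for the rank rule, } d=1,\\
(240\Lambda\lambda\gamma^{-3/2},\ 8\Lambda\gamma^{-1/2})&\text{for the kernel rule, any } d.
\end{cases}
\]
Suppose that $\rho<\varepsilon\le1$, and put $C=(B+2)/(1-\rho)$. For every attack there is $x^\infty$ such that the following hold for all $i\in\cR$ and $k\ge0$.
\begin{enumerate}
\item[$(i)$] We have $\sigma_k\le\rho^k\sigma_0$, $\ |\bar x^{(k)}-x^\infty|\le C\rho^k\sigma_0$, and
\[
|x_i^{(k)}-x^\infty|\le(C+\pi_i^{-1/2})\rho^k\sigma_0 .
\]
Under the rank rule, $x_i^{(k)}$ and $x^\infty$ lie in the interval spanned by the regular initial states.
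\item[$(ii)$] Agent $i$ identifies no regular agent.
\item[$(iii)$] Agent $i$ identifies $j$ if and only if
\[
\sum_{t\,:\,j\in\cN_i^{(t)}}\varepsilon^{-t}\,|x_j^{(t)}-x^\infty|=\infty .
\]
In particular, it identifies every permanent neighbor whose values do not converge to $x^\infty$.
\item[$(iv)$] There is $C'$, depending only on $\gamma$, $\lambda$ and $\pi$, such that every neighbor $j$ with $|x_j^{(k)}-x^\infty|>C'\rho^k\sigma_0$ has $c_{ij}^{(k)}=0$.
\end{enumerate}
Statements $(i)$--$(iii)$ also hold in $\mathbb R^d$ for the coordinatewise rank rule, with the scalar constants and with the interval property in each coordinate.
\end{theorem}

\begin{proof}
Let $y_k$ be given by Lemma~\ref{lem:rank}, its coordinatewise form, or Lemma~\ref{lem:kernel}. Then
\[
\sigma_{k+1}\le\|x^{(k+1)}-y_k\|_{\cR}\le\rho\sigma_k .
\]
Since $\pi(\cR)>1/2$, the Cauchy--Schwarz inequality gives $|\bar x^{(k+1)}-y_k|\le\sqrt2\rho\sigma_k$. Thus $|\bar x^{(k+1)}-\bar x^{(k)}|\le(B+2)\rho^k\sigma_0$. Summing this geometric series defines $x^\infty$ and bounds $|\bar x^{(k)}-x^\infty|$. The inequality $|x_i^{(k)}-\bar x^{(k)}|\le\sigma_k/\sqrt{\pi_i}$ and Lemma~\ref{lem:valid} complete $(i)$.

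By $(i)$ and $\rho<\varepsilon$, the series $\sum_t\varepsilon^{-t}|x_l^{(t)}-x^\infty|$ converges for every $l\in\cR$. By~\eqref{eq:record}, agent $i$ identifies $j$ exactly when the sum of $\varepsilon^{-t}|x_j^{(t)}-x_i^{(t)}|$, over the times with $j\in\cN_i^{(t)}$, diverges. The triangle inequality now gives $(ii)$ and $(iii)$.

Finally, a neighbor with $c^{(k)}_{ij}>0$ is within a constant multiple of $\sigma_k$ of $\bar x^{(k)}$, by Lemma~\ref{lem:valid} or Lemma~\ref{lem:kernel}. Together with $(i)$, this proves $(iv)$.
\end{proof}

The choice $\varepsilon=1$ requires no knowledge of $\lambda$. Part $(iii)$ answers, for this algorithm, the question on false negatives raised in~\cite{repc}. It covers oscillating attacks and arbitrarily rare deviations of fixed size. A permanent neighbor can escape identification only by converging to the consensus as $o(\varepsilon^k)$. Some exception of this kind is unavoidable, since an attacked agent may simply follow the algorithm.

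The condition $\rho<1$ asks for strong expansion. For completeness, we show that the rank rule also covers every $\lambda<1$ when $\alpha$ is small. This follows the perturbation approach of~\cite{he,gaucher}.

\begin{proposition}
Assume \textup{(A1)} and \textup{(A2)}, with $d=1$, $\lambda<1$, $\alpha\le(1-\lambda)/10$, and $\pi^\top W^{(k)}=\pi^\top$ for all $k$. Then Theorem~\ref{thm:main} holds for the rank rule with $\beta=\alpha$, with $\rho=1-(1-\lambda)/4$ and $B=0$.
\end{proposition}

\begin{proof}
It suffices to prove $\|x^+-\bar x\|_{\cR}\le\rho\sigma$. Lemma~\ref{lem:valid} covers $\sigma=0$, so normalize to $\bar x=0$ and $\sigma=1$.

Let $m_i$, $s_i$ and $Q_i$ be the mean, standard deviation and quantile function of the regular values under the weights $W_{ij}/W_i(\cR)$. For $0<t<1-\alpha$, the $t$-quantile of all the values heard by $i$ is at most $Q_i(t/(1-\alpha))$. Thus $x_i^+$ is at most the average of $Q_i$ over $[\alpha/(1-\alpha),1]$. By Cauchy--Schwarz, this average is at most $m_i+s_i\sqrt{\alpha/\gamma}$. By symmetry, $|x_i^+-m_i|\le s_i\sqrt{\alpha/\gamma}$.

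Put $u=\sqrt{1-\alpha}\,\|m\|_{\cR}$ and $w=\sqrt{1-\alpha}\,\|s\|_{\cR}$. Stationarity gives
\[
u^2+w^2\le\sum_{i,j\in\cR}\pi_iW_{ij}x_j^2\le1 .
\]
Applying~\eqref{eq:mix} to the regular states, extended by zero on $\cA$, gives $u\le\lambda/\sqrt{1-\alpha}$. Also $w\sqrt{\alpha/\gamma}\le\alpha/\gamma+w^2/4\le\alpha/\gamma+(1-u)/2$. With $g=1-\lambda$, we obtain
\[
\|x^+\|_{\cR}\le\frac{u+w\sqrt{\alpha/\gamma}}{\sqrt{1-\alpha}}
\le\frac{(1+\lambda)/2+\alpha/\gamma}{1-\alpha}
\le\frac{1-3g/8}{1-g/10}\le1-\frac g4 . \qedhere
\]
\end{proof}

\subsection{Complexity Analysis}

Consider an agent with $l$ neighbors. A step of the rank rule consists of one sort and a linear pass. It costs $\mathcal O(l\log l)$ operations per coordinate, compared with the bound $\mathcal O(l^2)$ given for \textsf{RepC}.

The kernel rule needs $\mathcal O(l^2d)$ operations for the distances. It then solves one monotone scalar equation, at a cost of $\mathcal O(l^2)$ per evaluation of $M_{W_i}$. Our analysis takes this solution to be exact.

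\section{Illustrative Examples}

The first three examples show what limits the rate. The last one bounds the effect of the attack on the final value.

\subsection{The rate stated for \textsf{RepC}}\label{sub:repc}

For states in $[0,1]$ and $N=\min_i|\cN_i|>3$, Proposition~1 of~\cite{repc} states that $\|x^{(k+1)}-x^{(k)}\|_\infty\le(3/(N+1))^k$.

Place $20$ regular agents on a cycle, and link each to the four nearest agents on either side, so that $N=9$. Two opposite agents have disjoint neighborhoods. Start one neighborhood at $0$ and the other at $1$. Whatever the reputations, the two agents hold $0$ and $1$ at time $1$. The stated bound would let each of them move by at most $\sum_{k\ge1}(3/10)^k=3/7$ afterwards, so they could never agree. Thus this rate is incompatible with consensus, even without an attack.

\subsection{Networks of bounded degree}\label{sub:degree}

Friedman's theorem~\cite{friedman} states the following. For fixed $\Delta\ge3$ and $\delta>0$, with probability tending to one, all nontrivial adjacency eigenvalues of a large random $\Delta$-regular graph have modulus at most $2\sqrt{\Delta-1}+\delta$.

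With equal weights and $N=\Delta+1$, such a graph has $\lambda\le3/\sqrt N$. Under (A1), the rank rule therefore has the factor $24\gamma^{-3/2}N^{-1/2}$. This is below one only for large $N$, and we have not optimized the constant. On large networks the exponent of $N$ cannot be improved, even with memory, arbitrary messages and knowledge of the topology.

\begin{proposition}
Let $\cA=\emptyset$, $d=1$, and let $\pi$ be uniform. Suppose that each agent of a fixed network hears, and is heard by, at most $N$ agents, itself included. Consider any deterministic synchronous algorithm that leaves the all-zero and all-one states unchanged. If $n\ge2N^{2k}$, then some initial state in $\{0,1\}^n$ has $\sigma_k\ge\frac13N^{-k/2}\sigma_0>0$.
\end{proposition}

\begin{proof}
The state $f_i=x_i^{(k)}$ depends only on the initial states in the set $U_i$ of agents that can reach $i$ in $k$ steps, and $|U_i|\le N^k$. Take the initial states to be independent Bernoulli variables with parameter $t$. Then $\mathbb E_tf_i$ goes from $0$ at $t=0$ to $1$ at $t=1$, and
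\[
\frac{d}{dt}\mathbb E_tf_i=\frac{\operatorname{Cov}_t\bigl(f_i,\sum_{j\in U_i}x_j^{(0)}\bigr)}{t(1-t)}\le\sqrt{\frac{N^k\operatorname{Var}_tf_i}{t(1-t)}} .
\]
Draw $t$ with density proportional to $(t(1-t))^{-1/2}$, whose integral over $[0,1]$ is less than $4$. Integrating the inequality and applying Jensen's inequality shows that the average of $\operatorname{Var}_tf_i$ is at least $N^{-k}/16$.

For each $i$, at most $N^{2k}\le n/2$ of the sets $U_j$ meet $U_i$. For every other $j$, the variables $f_i$ and $f_j$ are independent given $t$, so $\mathbb E(f_i-f_j)^2\ge N^{-k}/8$. Hence
\[
\mathbb E\sigma_k^2=\frac1{2n^2}\sum_{i,j}\mathbb E(f_i-f_j)^2\ge\frac{N^{-k}}{32}.
\]
Some initial state attains at least this value. It is not constant, so it has $0<\sigma_0^2\le1/4$.
\end{proof}

\subsection{Dynamic networks with almost half of the agents attacked}

Call a rule \emph{anonymous and memoryless} if $x_i^{(k+1)}=\Phi_k(x_i^{(k)},X_i^{(k)})$, where $X_i^{(k)}$ is the multiset of the states of the neighbors of $i$. The maps $\Phi_k$ are arbitrary.

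Say that the rule \emph{preserves agreement} if $\Phi_k(a,X)=a$ whenever at least a fraction $1-\alpha$ of $X$ equals $a$. This expresses that an attacker cannot move regular agents who already agree. On networks with equal weights, all our rules have both properties.

\begin{theorem}\label{thm:lower}
Let $\alpha\in[9/20,1/2)$ be rational, let $\lambda>0$, and put
\[
\theta=\min\Bigl\{1,\frac{\lambda}{64\gamma^{3/2}}\Bigr\}.
\]
Consider any anonymous and memoryless rule that preserves agreement. For arbitrarily large $n$, there are initial states, an attack, and a sequence of equal-weight networks satisfying \textup{(A1)} and \textup{(A2)} with uniform $\pi$, such that $\sigma_k\ge\theta^k\sigma_0>0$ for all $k$. If $\theta=1$, the network can be fixed and the regular states never change.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $J_0$ be the largest integer with $2J_0-1\le1/\theta$. Then $J_0\ge1$ and $1/J_0\le3\theta$. Let $m=\lfloor\alpha J_0/(4\gamma)\rfloor$, which is at least $1$ because $\gamma\le1/10$. Put $\delta=1/(4m)$ and $s=\gamma+\alpha\delta$. Then
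\[
\gamma/J_0\le\alpha\delta\le2\gamma/J_0,\qquad\delta\le1/4,\qquad s\le3\gamma\le3\alpha/4 .
\]
Let $q_t=\alpha(1-\delta)^{-t}$, and let $J$ be the first index with $q_J\ge1-\alpha$. Since $q_{t+1}-q_t\ge\alpha\delta$, we have $1\le J\le J_0$. All these numbers are rational, so arbitrarily large values of $n$ make every set size below an integer.

\emph{Networks.} Divide $\cV$ into regular sets $S$ and $T$, of sizes $sn$ and $\alpha n$, and the attacked set $\cA$, of size $\alpha(1-\delta)n$. Split $S$ into equal groups $S_1,\dots,S_m$. At each step we choose disjoint blocks $F_1,\dots,F_m\subset\cV\setminus S$, each of size $\delta n$. The agents of $S_h$ hear everyone outside $F_h$, and all other agents hear everyone. Assumption (A1) holds for any choice of blocks.

To check (A2), let $v$ have mean zero. Then $(Dv)_i=0$ outside $S$, while for $i\in S_h$,
\[
|(Dv)_i|^2=\Bigl|\frac1{(1-\delta)n}\sum_{j\in F_h}v_j\Bigr|^2\le\frac{\delta}{(1-\delta)^2}\|v\|_{F_h}^2 .
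\]
Each group has weight $s/m=4s\delta$, and the blocks are disjoint. Hence
\[
\lambda(W)\le\frac{2\delta\sqrt s}{1-\delta}\le\frac83\cdot\frac{6\gamma\theta}\alpha\sqrt{3\gamma}\le64\,\theta\gamma^{3/2}\le\lambda .
\]

\emph{One step.} Suppose that $S$ holds a value $a$ and $T$ holds a value $b\ne a$. Each attacked agent will broadcast $a$ or $b$. For $t<J$ we have $s\le q_t<1-\alpha=s+|\cA|/n$, so the attacker can make the global fraction of $a$ equal to $q_t$. The agents of $T$ then see this fraction. We use two choices of blocks.
\begin{itemize}
\item Take all blocks inside $T$. This is possible because their total size is $n/4$. The agents of $S$ then see the fraction $q_t/(1-\delta)=q_{t+1}$.
\item Fill a fraction $q_t$ of each block with attacked agents that broadcast $a$, and the rest with agents of $T$. This is possible because $q_t-s\ge q_t/4$. The agents of $S$ then see the fraction $q_t$.
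\end{itemize}
Let $u_t$ and $w_t$ be the next states of an agent of $T$ and of $S$, respectively, when it sees the fraction $q_t$ of $a$. They are well defined because the neighborhood sizes do not depend on the blocks. Preservation of agreement gives $u_0=b$ and $w_J=a$.

Each consecutive pair in the sequence
\[
u_0,\ w_1,\ u_1,\ w_2,\ \dots,\ u_{J-1},\ w_J
\]
can be realized as the pair of next states of the two regular sets. There are $2J-1\le1/\theta$ such pairs, so the entries of one of them differ by at least $\theta|a-b|$. The attacker realizes that pair.

After this step, $S$ and $T$ again hold one value each, so the argument can be repeated. The disagreement is a fixed multiple of the distance between the two values, which proves the bound. If $\theta=1$, then $J=1$, and the only pair is $(u_0,w_1)=(b,a)$. The same blocks then serve at every step.
\end{proof}

In these networks the regular subnetwork is strongly connected, and every agent has a regular majority. So those two properties alone do not give consensus for any such rule. In the setting of Theorem~\ref{thm:lower}, and for $8\lambda<\gamma^{3/2}$, the best worst-case factor lies between $\lambda\gamma^{-3/2}/64$ and $8\lambda\gamma^{-3/2}$.

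\subsection{Consensus final error}\label{sub:error}

In~\cite{repc}, the initial states and the first update are not attacked, and the final error is studied by simulation. Under that assumption, we can bound the error for every attack.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\pi^\top W^{(0)}=\pi^\top$ and that $x^{(1)}=W^{(0)}x^{(0)}$ at all agents. Let the regular agents use unit reputations in their first two updates, and the chosen rule afterwards. Then the average $x_{\mathrm{av}}=\sum_{j\in\cV}\pi_jx_j^{(0)}$ satisfies
\[
|x^\infty-x_{\mathrm{av}}|\le(C+\sqrt2)\,\lambda^2\,\|x^{(0)}-x_{\mathrm{av}}\| .
\]
\end{corollary}

\begin{proof}
On $\cR$ we have $x^{(2)}=W^{(1)}W^{(0)}x^{(0)}$. Moreover,
\[
W^{(1)}W^{(0)}-\one\pi^\top=(W^{(1)}-\one\pi^\top)(W^{(0)}-\one\pi^\top).
\]
Put $E=\lambda^2\|x^{(0)}-x_{\mathrm{av}}\|$. By~\eqref{eq:mix}, $\|x^{(2)}-x_{\mathrm{av}}\|_{\cR}\le E$. Hence $\sigma_2\le E$ and $|\bar x^{(2)}-x_{\mathrm{av}}|\le\sqrt2E$. Now apply Theorem~\ref{thm:main}$(i)$ from time $2$.
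\end{proof}

On the random networks of Section~\ref{sub:degree}, for fixed $\alpha<1/2$ and large $N$, the error is thus $\mathcal O(1/N)$ times the initial standard deviation.

\section{Conclusions}

On sufficiently strong expanders, broadcast attacks on any fixed fraction below one half cost only a constant factor in the per-step contraction of synchronous consensus. This holds in every dimension and for switching networks. The regular agents also identify every permanent neighbor that fails to converge to their consensus, and they never identify each other. Near one half, the factor $\lambda(1-2\alpha)^{-3/2}$ has the optimal order among anonymous memoryless rules that preserve agreement.

Three questions remain open. The first is whether a rule with one reputation per neighbor can avoid the factor $\Lambda$ in high dimension. The second is whether memory can improve the dependence on $1-2\alpha$. The third is which rates are possible under asynchronous updates, where an attacker can show different values to agents that update at different times.

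{\small
\begin{thebibliography}{99}
\bibitem{alonchung} N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Mathematics}, 72, 1988.
\bibitem{dolev} D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33(3), 1986.
\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195, 2008.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In \emph{ICML}, 2025. arXiv:2410.10418.
\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem{he} L. He, S. P. Karimireddy, and M. Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.
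\bibitem{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{arepc} R. Huang, C. Liu, and Y. Shi. Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds. arXiv:2605.11357, 2026.
\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.
\bibitem{mnt} E. Mossel, J. Neeman, and O. Tamuz. Majority dynamics and aggregation of information in social networks. \emph{Autonomous Agents and Multi-Agent Systems}, 28, 2014.
\bibitem{repc} G. Ramos, D. Silvestre, and C. Silvestre. A discrete-time reputation-based resilient consensus algorithm for synchronous or asynchronous communications. arXiv:2107.00431, 2021. Statement numbers refer to this version.
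\bibitem{vaidya} N. H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483, 2013.
\bibitem{vtl} N. H. Vaidya, L. Tseng, and G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{PODC}, 2012. arXiv:1201.4183.
\bibitem{yemini} M. Yemini, A. Nedi\'c, A. Goldsmith, and S. Gil. Characterizing trust and resilience in distributed consensus for cyberphysical systems. \emph{IEEE Transactions on Robotics}, 38(1), 2022.
\bibitem{yuan} L. Yuan and H. Ishii. Secure consensus with distributed detection via two-hop communication. arXiv:2101.05087, 2021.
\end{thebibliography}
}

\end{document}
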